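# On the Typical Rate of Convergence of Variable Metric Algorithms when the Hessian is Only Continuous

Claude

*Autonomous unpublished manuscript*

Variable metric algorithms are applied to $F(x)-b^Tx$, where $F$ is uniformly convex and twice continuously differentiable, but no modulus of continuity is assumed for the Hessian. We prove that for typical $b$ the ratios of successive errors are square summable, so the convergence is $Q$-superlinear and the error after $k$ iterations is $O(k^{-k/2})$. For BFGS, DFP and each fixed formula between them, with unit steps or perfect line searches, this holds with probability close to 1 if the starting point and matrix are good enough. With perfect line searches it holds from any given start for almost every $b$, provided that there are two variables or that a safeguard is added. No algorithm that makes one line search per iteration can guarantee a better exponent than $1/2$, even if it uses second derivatives. For Newton's method with unit steps, the superlinear convergence can be arbitrarily slow for almost every $b$.

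## 1. Introduction

OUR SUBJECT is the speed of variable metric algorithms when the second derivatives of the objective function are known only to be continuous. Let $F$ from $\mathbb R^n$ to $\mathbb R$, $n\ge2$, be convex and differentiable, let $b\in\mathbb R^n$, and let $x^*$ solve the problem

$$\min\ F(x)-b^Tx. \tag{1.1}$$

A point $x_1$ and a positive definite matrix $B_1$ are given. Writing $g_k=\nabla F(x_k)-b$ and $H_k=B_k^{-1}$, we calculate

$$x_{k+1}=x_k-\alpha_kH_kg_k,\qquad \delta_k=x_{k+1}-x_k,\qquad \gamma_k=g_{k+1}-g_k. \tag{1.2}$$

Either every step is a unit step, $\alpha_k=1$, or every line search is perfect, which means that $\alpha_k$ minimizes the objective function on the search line. The next matrix is $H_{k+1}=U(H_k,\delta_k,\gamma_k)$, where

$$\begin{aligned}
U(H,\delta,\gamma)&=\Big(I-\frac{\delta\gamma^T}{\delta^T\gamma}\Big)H\Big(I-\frac{\gamma\delta^T}{\delta^T\gamma}\Big)+\frac{\delta\delta^T}{\delta^T\gamma}-\phi\,(\gamma^TH\gamma)\,vv^T,\\
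v&=\frac{\delta}{\delta^T\gamma}-\frac{H\gamma}{\gamma^TH\gamma},
\end{aligned} \tag{1.3}$$

and $\phi\in[0,1]$ is fixed (Broyden, 1970). The values $\phi=0$ and $\phi=1$ give the BFGS and DFP formulae. With perfect line searches the iterates do not depend on $\phi$ (Dixon, 1972). We use the Euclidean norm for vectors and the Frobenius norm for matrices, and we put

$$\rho_k=\|x_{k+1}-x^*\|/\|x_k-x^*\|. \tag{1.4}$$

If $x_k=x^*$, then the point and the matrix are left unchanged and $\rho_k=0$.

The classical proofs that $\rho_k\to0$ assume a Lipschitz or Hölder condition on $\nabla^2F$ at $x^*$ (Powell, 1971; Broyden, Dennis & Moré, 1973; Dennis & Moré, 1974). Byrd & Nocedal (1989) require only that the numbers $\|\gamma_k-\nabla^2F(x^*)\delta_k\|/\|\delta_k\|$ have a finite sum, but continuity shows only that they tend to zero. Griewank (1991) obtained $R$-superlinear convergence of BFGS, without an explicit rate, when the gradient is strictly differentiable at $x^*$. The explicit superlinear bounds of Rodomanov & Nesterov (2022), Jin & Mokhtari (2023) and Jin, Jiang & Mokhtari (2026), of which $(C/k)^{k/2}$ is the best known form, all depend on conditions of Lipschitz type on the Hessian.

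In the other direction, Yuan (1984) showed that with perfect line searches the $Q$-order, as defined by Ortega & Rheinboldt (1970), has infimum 1 over uniformly convex, twice continuously differentiable functions. Liu, Li & Wen (2026) attained this value with an infinitely differentiable function. Each of these examples is one specially constructed run, and Yuan's runs have large $R$-order. Yuan ended by asking whether the speed of variable metric algorithms is related to the continuity properties of the Hessian, as the speed of Newton's method is.

We study this question for typical problems in Yuan's class. As in the theory of generic optimality conditions (Spingarn & Rockafellar, 1979), $F$ is arbitrary and only the linear term varies. We establish that the relation

$$\sum_{k=1}^\infty\rho_k^2<\infty \tag{1.5}$$

needs no modulus of continuity. It holds locally with high probability. With perfect line searches it holds globally for almost every $b$ when $n=2$, and for every $n$ if a safeguard is used. We also show that no algorithm making one line search per iteration can guarantee (1.5) with a power smaller than 2, and that Newton's method with unit steps has no guaranteed rate of this kind.

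## 2. The Results

This section states four theorems and explains the ideas behind them. The complete proofs are in the Appendix. The first theorem concerns the unmodified algorithms. They are invariant under linear changes of variables, so the condition $B_1=I$ is only a normalization.

**THEOREM 2.1.** *There is a constant $C$, depending only on $n$, with the following property. Let $F$ be convex and differentiable, let $B_1=I$, and suppose that*

$$\|\nabla F(x)-\nabla F(y)-(x-y)\|\le\eta\|x-y\| \tag{2.1}$$

*for all $x,y$ within distance $3r$ of $x_1$. Let $b$ be uniformly distributed in the ball $\|b-\nabla F(x_1)\|\le r$, and let $0<t\le1$. Then, with probability at least $1-C\eta^2/t$, the algorithm (1.2)–(1.3), with unit steps or with perfect line searches, is well defined and gives*

$$\sum_{k=1}^\infty\rho_k^2\le t,\qquad \|x_{k+1}-x^*\|\le(t/k)^{k/2}\|x_1-x^*\|\quad(k\ge1). \tag{2.2}$$

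Condition (2.1) does not require the Hessian to exist everywhere. If the Hessian is continuous, then $\eta$ is as small as we please when $r$ is small and $B_1$ is near $\nabla^2F(x_1)$.

*Outline of Proof.* We regard the whole run as a function of the solution $z=x^*$. The error $x_k-z$ turns out to have a small Lipschitz constant with respect to $z$, uniformly in $k\ge2$. Hence $x_k$ is spread as evenly as $z$ is, and it cannot favour the places where $F$ is irregular. Further, the dyadic cube that contains $z$ and has side about $\|x_k-z\|$ can be chosen by a stopping rule. The averages $A_k$ of the Hessian over these cubes then form a martingale.

We compare $B_k$ with $A_k$ instead of with $\nabla^2F(x^*)$. In the usual estimate of the deterioration of the matrices, the first order terms are now martingale differences, which have mean zero. The second order terms have a finite expected sum, by orthogonality and by a square function inequality of the type found by Dorronsoro (1985).

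For the global result with general $n$ we use the following *safeguard*. Its parameters $\epsilon$ and $\eta_1$ are small positive numbers that depend only on $n$ and are chosen in the Appendix. A reference matrix $R$ is kept, initially $B_1$, and each updated matrix $H$ is replaced by

$$T_R(H)=R^{-1}+\min\{1,\ \epsilon/\|R^{1/2}HR^{1/2}-I\|\}\,(H-R^{-1}). \tag{2.3}$$

An infinite set of iterations is prescribed, which may be arbitrarily sparse. At the start of each of them, a symmetric estimate $R_k$ of $\nabla^2F(x_k)$ is formed from $n$ gradient differences with increment $1/k$, and its elements are rounded to multiples of $1/k$. If $R_k$ is positive definite and $\|R^{-1/2}R_kR^{-1/2}-I\|>\eta_1/2$, then both $R$ and $B_k$ are replaced by $R_k$.

**THEOREM 2.2.** *Let $F$ be uniformly convex and twice continuously differentiable, let the line searches be perfect, and fix any $x_1$ and any positive definite $B_1$.*

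(i) *If $B_1^{-1}\nabla^2F(x_1)$ has distinct eigenvalues, then the set of $b$ for which the unmodified algorithm satisfies (1.5) has Lebesgue density 1 at $\nabla F(x_1)$.*

(ii) *If $n=2$, then the unmodified algorithm satisfies (1.5) for almost every $b\in\mathbb R^2$.*

(iii) *For every $n$, the safeguarded algorithm satisfies (1.5) for almost every $b\in\mathbb R^n$.*

*Outline of Proof.* In (i), quadratic termination provides a good matrix after $n$ iterations. In (ii) and (iii), each run eventually reaches the situation of Theorem 2.1. Its dependence on $z$ may be sensitive at that stage, but the later iterations contract the Lipschitz constants.

For the lower bound we allow much more information than these algorithms use. A *hyperplane algorithm* is given $b$, and chooses hyperplanes $\Lambda_1,\Lambda_2,\dots$ of $\mathbb R^n$ by measurable rules. At each choice it knows $F$, $\nabla F$ and $\nabla^2F$ at all points of the previous hyperplanes. Any method that examines one point or one line per iteration is of this kind, with $x_k\in\Lambda_k$.

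**THEOREM 2.3.** *For every hyperplane algorithm and every $\eta\in(0,1)$, there is a twice continuously differentiable $F$, with $\|\nabla^2F-I\|\le\eta$ everywhere, such that for almost every $b$*

$$\liminf_{k\to\infty}\frac{\log\operatorname{dist}(x^*,\Lambda_k)}{k\log k}\ge-\frac12. \tag{2.4}$$

*Outline of Proof.* We add independent random terms, on nested cubes, to the conjugate function of $F$. A term of level $j$ changes the Hessian by slightly less than $j^{-1/2}$, and the rare terms that would spoil continuity are omitted. The term that decides the next digits of $x^*$ stays hidden until a hyperplane comes close enough. One hyperplane seldom uncovers more than one level.

**THEOREM 2.4.** *Let $x_1$, $\eta\in(0,1)$ and any positive sequence $\lambda_k\to0$ be given. There is a twice continuously differentiable $F$, with $\|\nabla^2F-I\|\le\eta$ everywhere, such that for almost every $b$ Newton's method with unit steps gives $\|x_k-x^*\|\ge\lambda_k^k$ for all large $k$.*

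*Outline of Proof.* We add small random ripples of very short wavelength. They hardly change the gradient, but they disturb the Hessian at each iterate for as long as the error exceeds the wavelength.

## 3. Discussion

To reduce the error to $e^{-L}$, the algorithms of Theorem 2.2 (ii) and (iii) need at most

$$(2+o(1))\,L/\log L$$

iterations for almost every $b$, as $L\to\infty$. By Theorem 2.3, no hyperplane algorithm can guarantee a constant smaller than 2. The extra gradients of the safeguard do not affect this comparison if the prescribed set of iterations has density zero. Thus the leading term of the typical cost of minimization in Yuan's class is determined. It depends neither on $n$ nor on the condition number, though the $o(1)$ term depends on the problem.

For the function of Theorem 2.3, a convergent method has $R$-order and $Q$-order equal to 1 for almost every $b$. It also has $\sum\rho_k^p=\infty$ for all $p<2$, since otherwise its errors would be $O((C/k)^{k/p})$. So in this class order 1 is not peculiar to variable metric algorithms or to exceptional runs. The distribution of $F$ in the proof does not depend on the algorithm. Hence, by Fubini's theorem, the result holds also for randomized algorithms and random starting data.

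Theorem 2.4 shows that the analogy with Newton's method fails, and that it fails in favour of variable metric algorithms. Take $\lambda_k=1/\log(k+1)$ and a small $\eta$. For most $b$ in any ball about $\nabla F(x_1)$, Theorem 2.1 shows that the ratio of the number of Newton iterations to the number of BFGS iterations tends to infinity with $L$. The reason is that Newton's method uses the Hessian at a point, whereas the ideal step depends on its average between $x_k$ and $x^*$. Gradient differences provide averages.

Our results say nothing about an individual $b$, and the exceptional sets depend on $x_1$ and $B_1$. We have not estimated how the constants grow with $n$. We also have not decided whether the safeguard can be removed from Theorem 2.2 (iii) when $n\ge3$.

## Appendix

The letters $C$ and $c$ denote positive constants that depend only on $n$. We label a problem by its solution $z$, so that $b=\nabla F(z)$, and we write

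$$w_k=x_k-z,\qquad e_k=\|w_k\|,\qquad \kappa=1/(10\sqrt n).$$

In Lemmas A.1–A.4 we assume that, on the whole of $\mathbb R^n$,

$$\nabla F(x)=x+f(x),\qquad \|f(x)-f(y)\|\le\eta\|x-y\|,\qquad \eta\le\eta_0=\epsilon/(8\sqrt n). \tag{A.1}$$

These lemmas concern the *truncated iteration*, in which $\|H_1-I\|\le\epsilon$ and $H_{k+1}=T(U(H_k,\delta_k,\gamma_k))$. Here $T=T_I$ is the projection onto the ball $\|H-I\|\le\epsilon$, so it is nonexpansive. We fix $\epsilon\in(0,1/10)$, depending only on $n$, small enough for the first two proofs. The constants in those two proofs do not depend on $\epsilon$.

Consider two runs, with solutions $z$ and $\tilde z$. A tilde marks the quantities of the second run, and $\Delta$ denotes the difference between the runs. Put

$$h=\|z-\tilde z\|,\qquad N_k=\|\Delta w_k\|+\epsilon^{-1/2}e_k\|\Delta H_k\|.$$

**LEMMA A.1** *The truncated iteration is well defined, and*

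$$\rho_k\le C(\|H_k-I\|+\eta)\le\kappa, \tag{A.2}$$

$$e_k\|\Delta H_{k+1}\|\le C(N_k+h),\qquad N_{k+1}\le\tfrac12\kappa(N_k+h). \tag{A.3}$$

*Proof.* We drop the index $k$ and write $+$ for $k+1$. Let $e>0$ and $p=f(x)-f(z)$, so that $g=w+p$ and $\|p\|\le\eta e$. Let

$$q=w-Hg=(I-H)w-Hp.$$

Let $\Pi$ be zero for unit steps, and the orthogonal projection onto the direction $Hg$ for perfect line searches. In the second case $\Pi g_+=0$. Hence in both cases

$$w_+=(I-\Pi)q-\Pi p_+. \tag{A.4}$$

Thus $e_+\le\|q\|+\eta e_+$, which gives (A.2). It follows that $\|\delta\|$ and $\|Hg\|$ lie between $e/2$ and $2e$. Since $\|\gamma-\delta\|\le\eta\|\delta\|$, the update is defined.

Put $X=\|\Delta w\|$ and $Y=e\|\Delta H\|$. We claim that

$$X_+\le C\epsilon(X+h)+CY,\qquad e\|\Delta H_+\|\le C(X+Y+h). \tag{A.5}$$

If $e$ or $\tilde e$ is zero, then both are at most $X$, and (A.5) follows from (A.2) and $\|\Delta H_+\|\le2\epsilon$. Otherwise we use $\|\Delta p\|\le\eta(X+2h)$ and

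$$\Delta q=(I-\tilde H)\Delta w-\tilde H\Delta p-(\Delta H)g$$

to obtain $\|\Delta q\|\le C\epsilon(X+h)+2Y$. Also $\|\Delta\Pi\|\le C(X+\|\Delta q\|)/e$. By (A.4),

$$\Delta w_+=(I-\tilde\Pi)\Delta q-\tilde\Pi\Delta p_+-(\Delta\Pi)(q+p_+).$$

Here $\|q+p_+\|\le C\epsilon e$ and $\|\Delta p_+\|\le\eta(X_++2h)$. This proves the first part of (A.5).

The function $U$ is unchanged when $\delta$ and $\gamma$ are both divided by $\|\delta\|$. It is smooth near the compact set $\|H-I\|\le\frac12$, $\|\delta\|=1$, $\|\gamma-\delta\|\le\frac12$, so it is Lipschitz on that set. Therefore

$$\|\Delta H_+\|\le C\|\Delta H\|+C(\|\Delta\delta\|+\|\Delta\gamma\|)/\|\delta\|.$$

Since $\|\Delta\delta\|+\|\Delta\gamma\|\le C(X+X_++h)$, the second part of (A.5) follows. Multiplying it by $\rho\le C\epsilon$ gives $Y_+\le C\epsilon(X+Y+h)$. Hence $N_+\le C\epsilon^{1/2}(N+h)$, and (A.3) holds when $\epsilon$ is small. ∎

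The next lemma is a bounded deterioration inequality in the manner of Broyden, Dennis & Moré (1973). It matters that the error term is squared. For positive definite $A$ let

$$V(H,A)=\|A^{1/2}HA^{1/2}-I\|^2=\operatorname{tr}[(HA-I)^2],$$

and put $\sigma_k=\rho_k+\|H_{k+1}-H_k\|$.

**LEMMA A.2** *If $e_k>0$, and $A$ is symmetric with $\|A-I\|\le\sqrt n\,\eta$, then*

$$V(H_{k+1},A)\le V(H_k,A)-c\sigma_k^2+C\omega^2,\qquad \omega=\|g_k-Aw_k\|/e_k. \tag{A.6}$$

*If $T$ alters the updated matrix, then also $V(H_{k+1},A)\ge\epsilon^2/16$.*

*Proof.* Formula (1.3) commutes with the change of variables $x\to A^{1/2}x$. Put

$$s=\|A^{1/2}\delta_k\|,\quad u=A^{1/2}\delta_k/s,\quad u+\nu=A^{-1/2}\gamma_k/s,\quad \hat H=A^{1/2}H_kA^{1/2}=I+E,$$

and $\tau=\|Eu\|+\|\nu\|$. Both $\|E\|$ and $\tau$ are at most $C\epsilon$. The transformed update is $\hat U=U(\hat H,u,u+\nu)$.

If the last argument of $U$ were $\hat H^{-1}u$, we would have $\hat U=\hat H$ and $v=0$. Since $\|u+\nu-\hat H^{-1}u\|\le C\tau$, it follows that $\|\hat U-\hat H\|\le C\tau$ and $\|v\|\le C\tau$. Next,

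$$A^{-1/2}g_{k+1}/s=(1-\alpha_k^{-1})u+\nu+\alpha_k^{-1}\hat H^{-1}Eu.$$

The first term on the right is zero for unit steps, and is orthogonal to the left side for perfect line searches. As $\alpha_k=\|\delta_k\|/\|H_kg_k\|\ge1/4$, the left side has norm at most $C\tau$. Thus $\sigma_k\le C\tau$. The identity

$$\gamma_k-A\delta_k=(g_{k+1}-Aw_{k+1})-(g_k-Aw_k)$$

now gives $\|\nu\|\le C(\omega+\eta\rho_k)\le C(\omega+\eta\tau)$.

Let $K$ be the value of $\hat U$ for $\phi=0$, and let $P=I-uu^T$. Then $PKP=P\hat HP$, and $K(u+\nu)=u$ gives $(K-I)u=-K\nu$. Hence

$$\|K-I\|^2\le\|PEP\|^2+2\|K\nu\|^2\le\|E\|^2-\|Eu\|^2+C\|\nu\|^2.$$

We have $\|\hat U-K\|\le C\tau^2$, $\|K-I\|\le C\epsilon$ and $\|Eu\|^2\ge\frac12\tau^2-\|\nu\|^2$. Therefore

$$\|\hat U-I\|^2\le\|E\|^2-(\tfrac12-C\epsilon)\tau^2+C\omega^2.$$

For small $\epsilon$ this proves (A.6), provided that $T$ does not increase $V$.

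Suppose that $T$ replaces the updated matrix $U$ by $I+t_0(U-I)$, where $t_0<1$. With $Z=A^{1/2}(U-I)A^{1/2}$ we have

$$V(I+t(U-I),A)=\|A-I+tZ\|^2,\qquad t_0\|Z\|\ge\epsilon/2,\qquad\|A-I\|\le\epsilon/8.$$

This function of $t$ increases for $t\ge t_0$, and is at least $\epsilon^2/16$ at $t_0$. ∎

For a cube $J$ of side $\ell(J)$, let $J^*$ be the concentric cube of side $7\ell(J)$. Let $L_Jf$ be the affine function such that $f-L_Jf$ and its derivative have mean zero on $J$. The following is a variant of the inequality of Dorronsoro (1985), and we include a proof.

**LEMMA A.3** *If $J$ runs over the dyadic subcubes of a cube $J_0$, then*

$$\sum_J\ell(J)^{-2}\int_{J^*}\|f-L_Jf\|^2\le C\eta^2\operatorname{vol}(J_0). \tag{A.7}$$

*Proof.* We may take $\ell(J_0)=1$. After subtracting a constant from $f$ and multiplying by a cut-off function equal to 1 on $J_0^*$, we may assume that $f$ has compact support and $\|Df\|_{L^2}\le C\eta$.

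Let $S_j(f)^2$ be the contribution to (A.7) from the cubes of side $\ell=2^{-j}$. Then $S_j$ is a seminorm. For a function $u$, two applications of Poincaré's inequality on each $J^*$ give

$$S_j(u)\le C\ell\|D^2u\|_{L^2}.$$

The divergence theorem and the trace inequality give

$$\int_{J^*}\|L_Ju\|^2\le C\int_J\|u\|^2+C\ell\int_{\partial J}\|u\|^2\le C\int_J\big(\|u\|^2+\ell\|u\|\|Du\|\big),$$

and consequently

$$S_j(u)^2\le C\ell^{-2}\|u\|_{L^2}^2+C\ell^{-1}\|u\|_{L^2}\|Du\|_{L^2}.$$

Write $f=\sum_{i\ge0}f_i$, where $f_0$ contains the Fourier frequencies of norm at most 1, and $f_i$, $i\ge1$, those with norm in $(2^{i-1},2^i]$. The series and its derivative converge in $L^2$. Using the first bound for $i\le j$ and the second for $i>j$, we find

$$S_j(f)\le C\sum_i2^{-|i-j|/2}\|Df_i\|_{L^2}.$$

Young's inequality for convolutions and Plancherel's theorem now give $\sum_jS_j(f)^2\le C\|Df\|_{L^2}^2$. ∎

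**LEMMA A.4** *Let $z$ be uniformly distributed in a cube $J_0$. Let $w_1$ and $H_1$ be continuous functions of $z$ such that $e_1\le\ell(J_0)$, and $N_1\le\kappa h$ for all $z,\tilde z\in J_0$. Put $\mu=\eta^2+\sup\|H_1-I\|^2$. Then*

$$\mathbb E\sum_{k=1}^\infty\rho_k^2\le C\mu,$$

*and the probability that $T$ ever alters a matrix is at most $C\mu$.*

*Proof.* By (A.3), $N_k\le\kappa h$ for all $k$. Thus $w_k$ and $e_k$ are functions of $z$ with Lipschitz constant $\kappa$. In particular, $e_k$ varies by at most $\ell/10$ on a cube of side $\ell$.

Let $J_k(z)$ be the largest half-open dyadic subcube of $J_0$ that contains $z$ and whose side does not exceed the value of $e_k$ at its centre. It exists if and only if $e_k(z)>0$. By considering this cube and its parent, or by the hypothesis on $e_1$ if it has no parent, we obtain

$$0.9\,\ell(J_k)\le e_k\le2.2\,\ell(J_k)\quad\text{on }J_k. \tag{A.8}$$

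The generation of $J_k(z)$, taken to be infinite if $e_k(z)=0$, is a stopping time for the dyadic filtration. By (A.2) and (A.8), these stopping times increase strictly while they are finite. So no cube occurs for two values of $k$.

Let $\mathcal F_k$ be the $\sigma$-field of the $k$th stopping time, and let $A_k=\mathbb E[\nabla^2F(z)\mid\mathcal F_k]$. The Hessian exists and is symmetric almost everywhere, and $A_k$ is its mean over $J_k$ when $e_k>0$. We have $\|A_k-I\|\le\sqrt n\,\eta$. The martingale differences $D_k=A_{k+1}-A_k$ vanish where $e_k=0$, and by orthogonality

$$\mathbb E\sum_k\|D_k\|^2\le n\eta^2. \tag{A.9}$$

Let $\omega_k=\|g_k-A_kw_k\|/e_k$, with $\omega_k=0$ if $e_k=0$. On a cube $J=J_k$ we have

$$g_k-A_kw_k=(f-L_Jf)(x_k)-(f-L_Jf)(z).$$

The map $z\mapsto x_k=z+w_k$ takes $J$ into $J^*$, and $\|\Delta x_k\|\ge0.9h$. Hence the inverse image of any set has at most $0.9^{-n}$ times its volume. It follows that

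$$\int_J\omega_k^2\,dz\le C\ell(J)^{-2}\int_{J^*}\|f-L_Jf\|^2,$$

and Lemma A.3 gives

$$\mathbb E\sum_k\omega_k^2\le C\eta^2. \tag{A.10}$$

Let $\bar H_k$ be the value of $H_k$ at the centre of $J_k$, or $I$ if $e_k=0$. It is $\mathcal F_k$-measurable. If $e_k>0$ and $k\ge2$, then (A.3) and (A.8) show that

$$\|H_k-\bar H_k\|\le C\ell(J_k)/e_{k-1}\le C\sigma_{k-1}.$$

The outer inequality holds for $k=1$ too, if we define $\sigma_0=\mu^{1/2}$. Thus $\|H_{k+1}-\bar H_k\|\le C(\sigma_k+\sigma_{k-1})$ when $e_k>0$.

The function $V(H,A)$ is quadratic in $A$, with gradient $2(HAH-H)$. Therefore

$$V(H_{k+1},A_{k+1})\le V(H_{k+1},A_k)+\beta_k+C(\sigma_k+\sigma_{k-1})\|D_k\|+C\|D_k\|^2,$$

where

$$\beta_k=2\operatorname{tr}[(\bar H_kA_k\bar H_k-\bar H_k)D_k],\qquad\mathbb E[\beta_k\mid\mathcal F_k]=0.$$

With $c$ as in (A.6), the term containing $\sigma_k+\sigma_{k-1}$ is at most $\frac14c(\sigma_k^2+\sigma_{k-1}^2)+C\|D_k\|^2$. We apply (A.6) with $A=A_k$, noting that it holds trivially where $e_k=0$, and we sum over $k$. Since $V(H_1,A_1)\le C\mu$, the result is

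$$V(H_{m+1},A_{m+1})+\tfrac12c\sum_{k=1}^m\sigma_k^2\le M_m+Z, \tag{A.11}$$

where

$$M_m=\sum_{k=1}^m\beta_k,\qquad Z=C\mu+C\sum_{k=1}^\infty(\omega_k^2+\|D_k\|^2).$$

This is an almost supermartingale relation of the kind used by Robbins & Siegmund (1971). We have $\mathbb EM_m=0$, and $\mathbb EZ\le C\mu$ by (A.9) and (A.10). The first assertion follows.

By (A.11), $M_m+\mathbb E[Z\mid\mathcal F_{m+1}]$ is a non-negative martingale. It has mean $\mathbb EZ$ and is at least $M_m$. The maximal inequality and Markov's inequality show that, outside an event of probability $C\mu/\epsilon^2$, both $\sup M_m$ and $Z$ are less than $\epsilon^2/32$. Then $V(H_{m+1},A_{m+1})<\epsilon^2/16$ for all $m$, so by Lemma A.2 the map $T$ never acts. Since $\epsilon$ depends only on $n$, the proof is complete. ∎

We pass from local hypotheses to (A.1) as follows. Let (2.1) hold in a ball of radius $3r$. Write $F$ as the sum of a remainder and the quadratic with Hessian $I$ that has the same value and gradient as $F$ at the centre. In the ball, the remainder is at most $5\eta r^2$ in modulus and its gradient has norm at most $3\eta r$. Multiply the remainder by a smooth cut-off function that equals 1 on the concentric ball of radius $2r$ and vanishes outside the one of radius $5r/2$.

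The resulting function agrees with $F$ on the ball of radius $2r$. Its $f$ has Lipschitz constant at most $C_0\eta$ on $\mathbb R^n$, where $C_0$ depends only on $n$. We define $\eta_1=\eta_0/C_0$, so that (A.1) holds if $\eta\le\eta_1$. A run for the new function whose solution and iterates lie inside the ball of radius $2r$ is also a run for $F$. This is true for perfect line searches because $F$ is convex, and is strictly convex in that ball.

*Proof of Theorem 2.1.* By increasing $C$, we may assume that $\eta$ is less than any given positive constant that depends only on $n$. Normalize so that $x_1=0$, $\nabla F(0)=0$ and $r=1$, and apply the cut-off.

Consider the truncated iteration for $z\in J_0=[-2,2)^n$. Here $w_1=-z$ and $H_1=I$, so $N_1=h$. Lemma A.1 gives $\rho_1\le C\eta$, $e_2\le\ell(J_0)$ and $N_2\le\kappa h$. Since $U(I,\delta,\delta)=I$, the first updated matrix is within $C\eta$ of $I$, and $T$ does not alter it. Hence Lemma A.4 applies from the second iteration, with $\mu\le C\eta^2$. By Markov's inequality, outside a subset of $J_0$ of volume $C\eta^2/t$, the map $T$ never acts and $\sum\rho_k^2\le t$.

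If $\|b\|\le1$, then $\|z\|\le1.1$, and all the iterates have norm less than 2. The map $z\mapsto b$ has Lipschitz constant at most 2, so the exceptional values of $b$ have volume at most $C\eta^2/t$. The second part of (2.2) follows from the first by the inequality between the geometric and arithmetic means. ∎

We use two standard facts about perfect line searches on a uniformly convex, twice continuously differentiable function. The iterates converge to the solution if the matrices are positive definite with bounded condition numbers (Ortega & Rheinboldt, 1970). They also converge for the unmodified algorithm (Powell, 1971; Dixon, 1972).

**LEMMA A.5** *Let $F$ be as in Theorem 2.2, and let $R$ be positive definite. Let $x_m$ and $H_m$ be locally Lipschitz functions of $z$ on an open set $\Omega$, throughout which*

$$\|R^{1/2}H_mR^{1/2}-I\|<\epsilon,\qquad\|R^{-1/2}\nabla^2F(z)R^{-1/2}-I\|<\eta_1. \tag{A.12}$$

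*If the run is continued with perfect line searches, and $T_R$ is applied after every update, then (1.5) holds for almost every $z\in\Omega$.*

*Proof.* Property (1.5) does not depend on the norm, so we may take $R=I$. All the runs converge, and those that terminate satisfy (1.5). Let the run for $z_0\in\Omega$ not terminate. By the implicit function theorem, each of its points and matrices is a Lipschitz function of $z$ near $z_0$.

Choose $r$ so that (2.1) holds with $\eta=\eta_1$ within distance $3r$ of $z_0$, and apply the cut-off. Choose $k\ge m$ with $e_k(z_0)<r$. Then choose a cube $J_0$, centred at $z_0$, on which $\|z-z_0\|<r$, $e_k<r$, and $x_k$ and $H_k$ are Lipschitz. For $z\in J_0$ the later iterates stay within $2r$ of $z_0$, by (A.2). By (A.2) and (A.3), the hypotheses of Lemma A.4 hold after finitely many further iterations. Thus (1.5) holds almost everywhere in $J_0$. Countably many such cubes cover all the points $z_0$. ∎

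*Proof of Theorem 2.2.* The map $z\mapsto\nabla F(z)$ is a $C^1$ diffeomorphism of $\mathbb R^n$, so we may work with $z$ instead of $b$.

(i) Normalize so that $x_1=0$, $F(0)=0$, $\nabla F(0)=0$ and $\nabla^2F(0)=I$. Problems with $\|z\|<r$ correspond to problems with $\|z\|<1$ for $F_r(x)=r^{-2}F(rx)$. As $r\to0$, the function $F_r$ and its first two derivatives tend, locally uniformly, to those of $\frac12\|x\|^2$.

For this quadratic the algorithm is the preconditioned conjugate gradient method. So $w_{k+1}=\pi_k(H_1)w_1$, where $\pi_k$ is a polynomial of degree at most $k$ with $\pi_k(0)=1$. Let $J_0$ be a closed cube in the unit ball, no point of which is orthogonal to an eigenvector of $H_1$. Since the eigenvalues are distinct, $w_1,\dots,w_n$ do not vanish on $J_0$. Hence $w_{n+1}=0$ and $H_{n+1}=I$ (Fletcher & Powell, 1963; Broyden, 1970).

Each of these $n$ step-lengths is a simple root of its line search equation. So for $F_r$ the pair $(w_{n+1},H_{n+1})$ tends to $(0,I)$ in $C^1(J_0)$ as $r\to0$. After the cut-off, Lemma A.4 applies from iteration $n+1$, with $\mu\to0$. Thus the proportion of $J_0$ on which the unmodified algorithm satisfies (1.5) tends to 1. Finitely many such cubes fill all but an arbitrarily small part of the unit ball, which proves (i).

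(ii) Take $\phi=0$, and consider a run that does not terminate. In variables for which $\nabla^2F(z)=I$ we have $\gamma_k=\delta_k+o(\|\delta_k\|)$. Perfect line searches give $\delta_k^T\gamma_{k-1}=0$, so the angle between $\gamma_{k-1}$ and $\gamma_k$ tends to a right angle. By (1.3),

$$H_{k+1}\gamma_k=\delta_k,\qquad H_{k+1}\gamma_{k-1}=\delta_{k-1}-\frac{\gamma_k^T\delta_{k-1}}{\gamma_k^T\delta_k}\,\delta_k=\delta_{k-1}+o(\|\delta_{k-1}\|).$$

As $n=2$, it follows that $H_k\to\nabla^2F(z)^{-1}$.

Hence there are an integer $m$ and a positive definite rational matrix $R$ such that (A.12) holds and $T_R$ would alter no later matrix. For fixed $m$ and $R$, let $\Omega$ be the set of $z$ for which $x_1,\dots,x_m$ differ from $z$ and (A.12) holds. It is open, and Lemma A.5 applies to it. There are only countably many pairs $(m,R)$, so (ii) follows.

(iii) The iterates of a run lie in a compact level set, so $R_k-\nabla^2F(x_k)\to0$ along the prescribed iterations. Hence the reference matrices and the matrices $H_k$ have bounded condition numbers. Thus $x_k\to z$ and $R_k\to\nabla^2F(z)$. It follows that the reference matrix changes only finitely often, and that its final value satisfies the second inequality of (A.12).

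The list of the times and values of the changes belongs to a countable set. Fix one list, with last change at iteration $m$, taking $m=1$ if the list is empty. Consider, for every $z$, the run that makes exactly these changes. It has $H_m=R^{-1}$, and Lemma A.5 applies to it on the open set $\Omega$ defined as in (ii). The union of the exceptional sets over all lists has measure zero. ∎

*Proof of Theorem 2.3.* The model of information is in the tradition of Nemirovsky & Yudin (1983). Like Liu, Li & Wen (2026), we construct the conjugate of $F$. The stopping of a random series to keep it bounded is a classical device, used for instance by Kahane (1969).

Let $m_0$ be large. For $j\ge j_0=2^{m_0}$ put

$$\theta_j=(\log j)^{-2},\qquad a_j=j^{-1/2}\theta_j^4,\qquad\ell_{j_0}=1,\qquad\ell_{j+1}=\ell_j/\lceil1/(\theta_ja_j)\rceil.$$

Then

$$\log(1/\ell_j)=(\tfrac12+o(1))\,j\log j. \tag{A.13}$$

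The cubes of *level* $j$ are the half-open cubes of the lattice $\ell_j\mathbb Z^n$. The *core* of such a cube $J$ is the concentric open cube of side $(1-\theta_j)\ell_j$. Let $\chi_J$ be smooth, equal to 1 on the core, and supported in the interior of $J$, with derivatives of order $i\le3$ bounded by $C(\theta_j\ell_j)^{-i}$. Let the vectors $\xi_J$ be independent and uniformly distributed in the unit ball. With $y_J$ the centre of $J$, define

$$\psi_J(y)=a_j\ell_j\,\chi_J(y)\,\xi_J^T(y-y_J).$$

Then

$$\|\nabla^2\psi_J\|\le Cj^{-1/2}\theta_j^2,\qquad\|\nabla^3\psi_J\|\le Cj^{-1/2}/\ell_j. \tag{A.14}$$

The levels $2^m\le j<2^{m+1}$ form the $m$th *block*. Proceeding through the levels in order, we *keep* a cube $J$ of block $m$ if the sum of $\nabla^2\psi_{J'}$, over the kept cubes $J'$ of that block that strictly contain $J$, has norm at most $m^{-2}$ throughout $J$. Define

$$G(y)=\tfrac12\|y\|^2+\sum_{J\text{ kept}}\psi_J(y),$$

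the sum being taken level by level. Within block $m$, every partial sum of the Hessians has norm at most $m^{-2}+C2^{-m/2}$. So the series of Hessians converges uniformly, as do the series of values and gradients. Thus $G$ is twice continuously differentiable, and $\|\nabla^2G-I\|\le C/m_0\le\eta/2$.

Let $F$ be the convex conjugate of $G$. Then $\nabla F$ is the inverse of $\nabla G$, so $F$ is twice continuously differentiable, $\|\nabla^2F-I\|\le\eta$, and $x^*=\nabla G(b)$.

Let $J_j$ now denote the cube of level $j$ that contains $b$. Call $j$ *regular* if $J_j$ is kept and $b$ is in its core. We show that, for almost every $b$, the irregular levels almost surely have density zero.

The matrices $\nabla^2\psi_{J_j}(b)$ are independent with mean zero, and the sum of their variances over block $m$ is at most $Cm^{-8}$. By Kolmogorov's inequality, all their partial sums within that block have norm at most $\frac12m^{-2}$, except with probability $Cm^{-4}$. By (A.14), the sum over the levels of the block that precede $j$ varies on $J_j$ by at most $C2^{-m/2}\le\frac12m^{-2}$. Outside the exceptional event, induction on $j$ therefore shows that all the cubes $J_j$ of the block are kept. By the Borel–Cantelli lemma, almost surely all but finitely many $J_j$ are kept.

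Further, the points outside the cores of level $j$ fill a proportion at most $n\theta_j$ of each unit lattice cube, and $\sum\theta_j/j<\infty$. So, for almost every $b$, the sum of $1/j$ over the levels at which $b$ is outside the core is finite. By Kronecker's lemma these levels have density zero. Fix such a $b$.

Let $G_j$ be obtained from $G$ by deleting the terms of all cubes contained in $J_j$, including $J_j$ itself. It has the same smoothness and Hessian bound as $G$. Neither $G_j$ nor the decision to keep $J_j$ depends on $\xi_{J_j}$. The homeomorphisms $\nabla G$ and $\nabla G_j$ of $\mathbb R^n$ agree outside the closure of $J_j$, so they map that closure onto the same compact set $W_j$. Outside $W_j$ the function $F$ equals the conjugate of $G_j$. Moreover

$$x^*\in W_{j+1}\subset W_j,\qquad\operatorname{diam}W_j\le2\sqrt n\,\ell_j.$$

Let $k(j)$ be the least $k$ for which $\Lambda_k$ meets $W_j$, or infinity if there is none. It is a nondecreasing function of $j$. Up to and including $\Lambda_{k(j)}$, the algorithm makes the same choices for $F$ as for the conjugate of $G_j$. Therefore $k(j)$ and $\Lambda_{k(j)}$ do not depend on $\xi_{J_j}$.

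If $j$ is regular, then $W_{j+1}$ contains the point

$$\nabla G_{j+1}(b)=\nabla G_j(b)+a_j\ell_j\xi_{J_j},$$

and has diameter at most $C\theta_ja_j\ell_j$. Given all the other random vectors, $\Lambda_{k(j)}$ can therefore meet $W_{j+1}$ only if $\xi_{J_j}$ lies in a certain slab of width $C\theta_j$. Hence

$$\operatorname{Prob}\{j\text{ is regular and }k(j+1)=k(j)<\infty\}\le C\theta_j.$$

Using $\sum\theta_j/j<\infty$ and Kronecker's lemma again, we see that almost surely the levels with $k(j+1)=k(j)<\infty$ have density zero. Thus $\liminf k(j)/j\ge1$.

Let $s>0$. For all large $k$ there is a regular level $j$ between $(1+s)k$ and $(1+2s)k$, and it satisfies $k(j)>k$. Then $\Lambda_k$ misses $W_j$. Because $b$ is in the core of $J_j$ and $\nabla F$ has Lipschitz constant at most 2, the set $W_j$ contains the ball of radius $\theta_j\ell_j/4$ about $x^*$. Since $s$ is arbitrary, (A.13) gives (2.4).

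We have shown that, for almost every $b$, (2.4) holds for almost every $F$. By Fubini's theorem, almost every $F$ satisfies (2.4) for almost every $b$. ∎

*Proof of Theorem 2.4.* We may take $\eta\le1/5$. Choose positive integers $K_m$ such that $\lambda_k\le e^{-m}$ for $k\ge K_m$. Choose decreasing numbers $r_m\in(0,1]$ such that

$$4\sqrt n\,r_{m-1}\le\exp(-mK_m). \tag{A.15}$$

Let $\chi$ be smooth, supported in $(-1,1)^n$, and equal to 1 near $[-\frac12,\frac12]^n$. Define

$$F(x)=\tfrac12\|x\|^2+\sum_{m\ge m_0}\ \sum_{y\in r_m\mathbb Z^n}2^{-m-1}\zeta_{m,y}\,\chi\Big(\frac{x-y}{r_m}\Big)\|x-y\|^2,$$

where the $\zeta_{m,y}$ are independent and uniformly distributed in $[-1,1]$. The Hessian of the $m$th inner sum is bounded by $C2^{-m}$. So $F$ is twice continuously differentiable, and $\|\nabla^2F-I\|\le\eta$ if $m_0$ is large.

Fix $z\ne x_1$ and let $b=\nabla F(z)$. Newton's method gives

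$$\nabla^2F(x_k)\,w_{k+1}=\nabla^2F(x_k)\,w_k-g_k, \tag{A.16}$$

so $\rho_k\le2\eta/(1-\eta)\le1/2$. When $e_k>0$, let $m(k)$ be the least $m\ge m_0$ with $4\sqrt n\,r_m\le e_k$. Let $y(k)$ be the point of $r_{m(k)}\mathbb Z^n$ nearest to $x_k$, with a fixed rule for ties.

Suppose that $(m(k),y(k))=(m,y)$. The support of the corresponding term contains $x_k$ and has diameter at most $e_k/2$. So it contains neither $z$ nor any earlier iterate. Hence a change of $\zeta_{m,y}$ alters none of $b$, $x_1,\dots,x_k$, $m(k)$ and $y(k)$.

The right side of (A.16) is an affine function of $\zeta_{m,y}$ with coefficient $2^{-m}(y-z)$, whose norm is at least $2^{-m-1}e_k$. Conditioning on all the other random variables, and summing over $(m,y)$, we obtain

$$\operatorname{Prob}\{\rho_k\le s2^{-m(k)}\mid x_1,\dots,x_k\}\le4s\qquad(s>0).$$

In particular, almost surely no $e_k$ is zero. The variables $X_k=\max\{0,\log(2^{-m(k)}/\rho_k)\}$ satisfy $\mathbb E[\exp(X_k/2)\mid x_1,\dots,x_k]\le5$. Therefore $X_1+\dots+X_k>4k$ with probability at most $(5/e^2)^k$, and almost surely this happens only finitely often.

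Since $m(k)$ is nondecreasing and tends to infinity, for all large $k$ we have

$$\log(1/e_k)\le\log(1/e_1)+k\,m(k)\log2+4k\le k\,m(k).$$

On the other hand, (A.15) and the definition of $m(k)$ give $\log(1/e_k)>m(k)K_{m(k)}$. Hence $k>K_{m(k)}$, and so

$$e_k\ge\exp(-k\,m(k))\ge\lambda_k^k.$$

By Fubini's theorem, almost every $F$ has this property for almost every $z$, and therefore for almost every $b$. ∎
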